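# Monitoring in Congested Waters: Sharp Conditions for the Non-Use of MCS by States with Many Fisheries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perry (2021a) proved that states in a congested sea never invest in monitoring, controls, and surveillance (MCS) when each owns one fishery, and reported numerical evidence for the same conclusion with several fisheries. This paper allows any number of states and fisheries, with single-peaked rents. It gives a necessary and sufficient condition for MCS to be worthless to a state against all foreign fisheries and all pure foreign strategies, and it bounds the value of MCS when the condition fails. For Gordon-Schaefer fisheries and fleets equally sensitive to patrols, it also bounds the number of states using MCS at a pure Nash equilibrium. The unrestricted extension of Perry's theorem is false: for every $N\ge2$, some $N$-state game with two fisheries per state has pure equilibria, all of which use MCS.

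## 1. Introduction

Fleets from China, Japan, and South Korea can all reach the same fishing grounds in the East China Sea (ECS). A government that polices its own fleet therefore gives up whatever that fleet could have taken from its neighbors. Perry (2021a) used this observation to explain the region's weak monitoring, controls, and surveillance (MCS). In his game, states choose quotas and MCS, and fishermen then decide where to fish. His Theorem 3 says that costly MCS is never a best response if each state owns one fishery.

In that setting, however, MCS has no domestic function. A state with several fisheries can use MCS to keep boats licensed for a poor stock out of a rich one, and it is here that the incentive to monitor is really in question. Perry observed that his theorem appeared, experimentally, to hold in this case too. This paper determines when it does.

Each fishery has a revenue per unit of effort at which a sole owner would run it. Assume rents are single-peaked, as they are in Perry's model. The main result, Theorem 2, says that MCS is worthless to a state against all foreign fisheries and pure foreign strategies *if and only if* the state's sole-owner revenues fit in a band of an explicit width $\Delta_k$. A single number fits in any band, so Perry's theorem is a special case. When the revenues do not fit, Theorem 1 bounds the value of MCS by the rent lost in forcing them into the band. The bound is exact under a cost condition that holds in Perry's ECS calibration.

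The band can be narrower than the one that applies to an isolated state. A state's poachers may displace foreign boats, which then move into that state's best fishery. Neighbors can therefore create a demand for MCS as well as remove it.

Theorems 3 and 4 concern pure Nash equilibria. They assume Gordon-Schaefer fisheries, at least one profitable fishery per state, and fleets equally sensitive to patrols. Let $\kappa$ be the ratio of the largest to the smallest margin on an unfished, profitable stock, as defined in Section 3.3. Then fewer than $2\kappa-1$ states use MCS. If the $N$ states also share the same lowest sole-owner revenue, none uses MCS once $N\ge2\kappa-1$. This last threshold is sharp for every $N\geq 2$.

Section 2 reviews related work. Section 3 gives the model and the theorems, Section 4 applies them to the ECS calibration, and Section 5 concludes. All proofs are in Appendix A.

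## 2. Literature Review

The underlying fishery model is due to Gordon (1954) and Schaefer (1954), and Sutinen and Andersen (1985) analyzed costly enforcement by a single regulator. The closest work is Perry (2021a), from which the game is taken. Besides the one-fishery theorem, that paper proves that the fishermen's subgame has an equilibrium and determines utilities uniquely. A companion paper (Perry 2021b) treats many fisheries computationally, but concerns patrol allocation in disputed waters. No earlier resolution of the many-fishery MCS question is known to the present author.

The subgame is a congestion game in the sense of Wardrop (1952), and the potential used below is that of Beckmann, McGuire, and Winsten (1956). Cominetti, Dose, and Scarsini (2023) study when equilibrium loads are monotone in demand, including games where each user selects one resource. Lemma A2 is a comparison result of that kind, proved here in the form needed.

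For an isolated state, choosing revenues in several fisheries resembles choosing prices in several markets, with MCS as a barrier to arbitrage. Anderson and Ginsburgh (1999) study pricing under costly arbitrage, Malueg and Snyder (2006) bound the gain from price discrimination, and Cohen, Elmachtoub, and Lei (2022) study limits on price differences. The loss in equation (4) below is a monopoly quantity of this familiar type. What is new is that, with the right band width, it controls the value of MCS in the presence of arbitrary foreign fleets. The last step in the proof of Theorem 3 borrows the standard Cournot device of summing first-order conditions.

## 3. The Congested Environment Fishing Game with Many Fisheries

There are $N\ge2$ states. State $k$ owns a finite nonempty set $\mathcal F_k$ of fisheries, and $o(f)$ is the owner of fishery $f$. Total effort $E_f$ in $f$ produces a steady-state revenue per unit of effort $y_f=R_f(E_f)$, called simply its *revenue*. Perry uses the Gordon-Schaefer model

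$$R_f(E)=\alpha_f-b_fE,\qquad \alpha_f=p_fq_fZ_f,\quad b_f=\alpha_fq_f/r_f, \tag{1}$$

where $p_f,q_f,Z_f,r_f>0$ are price, catchability, carrying capacity, and growth rate.

State $k$ chooses a quota $F_g\ge0$ for each $g\in\mathcal F_k$ and an MCS level $m_k\ge0$. A fisherman holding a quota for $g$ is of *type* $g$. His cost in fishery $f$ is

$$c_{fg}=\begin{cases}c_k,& f=g,\\ c_k+d_{k,o(f)}+\mu_k,& f\ne g,\end{cases}\qquad d_{kl}=\beta_kP_l,\quad \mu_k=\beta_mm_k. \tag{2}$$

In the second case he is a *poacher*. Here $c_k>0$ is the baseline cost, $P_l\ge0$ is the patrol density of state $l$, $\beta_k\ge0$ is the fleet's sensitivity to patrols, and $\beta_m>0$. MCS will be measured by $\mu_k$. It costs the state $C(\mu_k)=a_1m_k^{a_2}$, where $a_1,a_2>0$.

Theorems 1 and 2 do not require (1). They use only the following two assumptions.

- Each $R_f$ is continuous, strictly decreasing, and eventually below $\min_kc_k$. Its inverse is $e_f$, extended by $e_f(y)=0$ for $y\ge R_f(0)$.
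- Call $f\in\mathcal F_k$ *viable* if $R_f(0)>c_k$. For viable $f$, the sole-owner rent $\phi_f(y)=(y-c_k)e_f(y)$ has a unique maximizer $y_f^*$ on $[c_k,\infty)$. It is nondecreasing before $y_f^*$ and nonincreasing after it.

Both hold under (1), where $y_f^*=(\alpha_f+c_k)/2$. They also hold under Gompertz growth, where $R_f$ is exponential.

### *3.1. Subgame for the Fishermen*

Let $x_{fg}\ge0$ be the effort of type $g$ in fishery $f$, so that $\sum_fx_{fg}\le F_g$ and $E_f=\sum_gx_{fg}$. Put $\pi_g=\max\{0,\max_f(y_f-c_{fg})\}$. A *subgame equilibrium* (SGE) satisfies:

(i) $x_{fg}>0$ implies $y_f-c_{fg}=\pi_g$;

(ii) $\sum_fx_{fg}<F_g$ implies $\pi_g=0$.

These are the optimality conditions for maximizing the potential

$$\sum_f\int_0^{E_f}R_f(E)\,dE-\sum_{f,g}c_{fg}x_{fg}$$

over a compact polytope. The potential is concave, and its first term is strictly concave in $(E_f)$. Hence an SGE exists and all SGE have the same revenues, in agreement with Perry's Theorems 1 and 2. The *gross rent* of state $k$ is $G_k=\sum_{g\in\mathcal F_k}F_g\pi_g$, and its utility is $u_k=G_k-C(\mu_k)$.

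### *3.2. When $m_k=0$ Is Optimal*

Fix all parameters in (2) and the fisheries of state $k$. An *environment* is a choice of the other states' fisheries and pure strategies. The *value of MCS* in an environment is the supremum of $G_k$ over all strategies of $k$, minus its supremum over those with $m_k=0$.

Let $\lambda_k$ and $\Lambda_k$ be the smallest and largest $y_f^*$ among the viable fisheries of $k$. If there are none, set both equal to $c_k$. The states that could poach profitably in the waters of $k$ at revenue $\Lambda_k$ form the set

$$J_k=\{j\ne k: c_j+d_{jk}<\Lambda_k\}.$$

Define

$$\delta_k=\min_{j\in J_k\cup\{k\},\ 1\le l\le N}\,(d_{kl}+d_{jk}-d_{jl}),\qquad \Delta_k=\max\{0,\delta_k\}. \tag{3}$$

The expression being minimized equals $\beta_kP_k-(\beta_j-\beta_k)(P_l-P_k)$. Thus $\Delta_k\le\beta_kP_k$, with equality if all $\beta_j$ agree or all $P_l$ agree. Finally, define

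$$W_k=\min_{w\ge c_k}\ \sum_{f\in\mathcal F_k\text{ viable}}\Big(\phi_f(y_f^*)-\max_{w\le y\le w+\Delta_k}\phi_f(y)\Big). \tag{4}$$

The sum is continuous in $w$ and nondecreasing for $w\ge\Lambda_k$, so the minimum is attained in $[c_k,\Lambda_k]$. Note that $W_k$ does not depend on the environment.

**Theorem 1. The largest possible value of MCS.**

(a) In every environment, for every strategy of state $k$, there is a strategy with $m_k=0$ whose gross rent is lower by at most $W_k$. Hence no best response spends more than $W_k$ on MCS.

(b) Suppose $\delta_k\ge0$ and some minimizing pair in (3) satisfies $c_j+d_{jl}\le c_k+d_{kl}$. This holds, in particular, if $\Delta_k=\beta_kP_k=\delta_k$. Then $W_k$ is the supremum of the value of MCS over all environments.

*Proof.* See Appendix A.

**Theorem 2. Necessary and sufficient condition for the non-use of MCS.**

The value of MCS to state $k$ is zero in every environment if and only if

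$$\Lambda_k-\lambda_k\le\Delta_k. \tag{5}$$

If (5) holds, then in every environment each strategy with $m_k>0$ yields strictly less utility than some strategy with $m_k=0$. If (5) fails, there is an environment with Gordon-Schaefer foreign fisheries in which, for all small enough $a_1>0$, no strategy with $m_k=0$ is a best response.

*Proof.* See Appendix A.

Under (1), condition (5) says that the values $p_fq_fZ_f$ of the state's viable fisheries differ by at most $2\Delta_k$. Their number and their growth rates play no role.

### *3.3. MCS at Equilibrium*

The foreign strategies in Theorem 2 need not be best responses, so competition might still eliminate MCS when (5) fails. Under (1), put $\bar\alpha=\max_f\alpha_f$ and

$$\kappa=\frac{\bar\alpha-\min_kc_k}{\min_{f\text{ viable}}(\alpha_f-c_{o(f)})}.$$

**Theorem 3. Few states use MCS.**

Assume (1), that every state owns a viable fishery, and that all $\beta_k$ are equal. If state $k$ uses MCS at a pure Nash equilibrium, then

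$$\lambda_k+\sum_{j:\,\lambda_j\le\lambda_k}(\lambda_j-c_j)<\bar\alpha. \tag{6}$$

Consequently, fewer than $2\kappa-1$ states use MCS at any pure Nash equilibrium. If all $\lambda_j$ are equal and $N\ge2\kappa-1$, none does.

*Proof.* See Appendix A.

**Theorem 4. Games in which every pure equilibrium uses MCS.**

Let $N\ge2$ and $(N+1)/2<\kappa<N+1$. There is an $N$-state Gordon-Schaefer game with this value of $\kappa$ and the following properties. Every state owns two viable fisheries, MCS costs are linear, and the states have the same positive values of $c_k$, $\beta_k$, $P_k$, and $\lambda_k$. The game has a pure Nash equilibrium, and $m_1>0$ at every pure Nash equilibrium.

*Proof.* See Appendix A.

## 4. Examples

### *4.1. Example 1: The ECS with Two Fisheries per State*

Take the parameters of Example 3 in Perry (2021a), with revenues and costs in thousands of USD per unit of effort. Each state has one fishery with $(\alpha,b)=(1200,0.6)$ and one with $(\alpha,b)=(600,0.3)$. Here $\Lambda_k-\lambda_k=300$, and (4) evaluates to $(300-\Delta_k)^2/0.9$.

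**Table 1. Largest Value of MCS in the ECS Calibration**

| State | $c_k$ | $\beta_k$ | $P_k$ | $\lambda_k$ | $\Delta_k$ | $W_k$ (million USD) |
|---|---|---|---|---|---|---|
| Japan | 250 | 0.6 | 20 | 425 | 12 | 92.2 |
| South Korea | 200 | 0.6 | 30 | 400 | 16 | 89.6 |
| China | 120 | 0.4 | 50 | 360 | 20 | 87.1 |

Theorem 1(b) applies to all three states. For South Korea the minimizing pair is $j=$ China and $l=$ Japan, and the cost condition reads $128\le212$.

MCS can pay at Perry's own parameters. Suppose South Korea and China use prohibitive MCS and issue enough quotas to dissipate their domestic rents. Japanese boats then cannot profit abroad, and no foreign boats enter Japan's waters. Japan gains 92.2 million USD in gross rent by setting $\mu=288$. This corresponds to $m=48$, which costs 24.2 million USD.

The equilibrium reported in Perry's Table 4 lies in a different regime. By Lemma A3, a state that optimally uses MCS must have a poaching opportunity whose revenue, net of patrol costs, exceeds $\lambda_k$. Dividing the reported utilities by the reported quotas bounds these net revenues by about 348, which is below every $\lambda_k$ in Table 1.

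### *4.2. Example 2: Neighbors That Create a Demand for MCS*

Keep the same costs and patrols, but give South Korea two fisheries with $\alpha=1200$ and $\alpha=1166$. Its sole-owner revenues differ by 17. Its patrols impose a cost of 18 on its own fleet, so in isolation it attains its optimum without MCS.

However, $17>\Delta_k=16$, so Theorem 2 gives an environment in which MCS has positive value. In it, Korean boats entering a Japanese fishery displace Chinese poachers, who move to South Korea's better fishery. South Korea gains by keeping its own fleet at home.

## 5. Conclusion and Future Work

The one-fishery theorem extends to a state with many fisheries exactly when that state satisfies (5). Otherwise MCS can be a best response, and in some games it is part of every pure equilibrium. Under the assumptions of Theorem 3, competition confines MCS to a bounded number of states, which must be among those with the lowest $\lambda_k$.

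Three questions remain. The exact largest value of MCS has not been found when the hypothesis of Theorem 1(b) fails, although Theorem 2 still decides whether it is zero. Theorem 3 assumes a common $\beta_k$, so it does not cover unequal maritime militias. Lastly, all results concern pure strategies, and the existence of a pure equilibrium is established only for the games of Theorem 4.

## Appendix A. Proofs of Theorems 1 through 4

### *A.1. Preliminaries*

Given revenues $y$, put $\tau_k=\max_f(y_f-d_{k,o(f)})$, and call a maximizer a *target* of $k$. By (2), for $g\in\mathcal F_k$,

$$\pi_g=\max\{c_k,\ y_g,\ \tau_k-\mu_k\}-c_k. \tag{7}$$

A poacher from $k$ who satisfies (i) fishes in a target, earns $\tau_k-\mu_k-c_k$, and finds every target optimal. In particular, poachers in a state's waters use only the fisheries with the highest revenue there.

Through Section A.3, fix state $k$ and drop its subscript from $c,\mu,\tau,\lambda,\Lambda,\delta,\Delta,W$, and $G$. Its fisheries are called *domestic*.

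In a given environment, a *position* $(x,z)$ consists of feasible efforts $x$ for the foreign types and efforts $z_f\ge0$ for state $k$, such that the foreign types satisfy (i) and (ii) at the resulting revenues. The following notation is used:

- $X_f$ is the foreign effort in $f$, so $E_f=X_f+z_f$;
- $|x|$ and $|z|$ are total efforts;
- $D$ is the effort of $k$ abroad, and $S$ is the foreign effort in domestic fisheries;
- $s$ is the highest domestic revenue, so all of $S$ is located at revenue $s$.

A number $t\ge c$ is a *floor* if $y_f\ge t$ for every domestic $f$ with $z_f>0$. The *worth* of the position at floor $t$ is

$$\Gamma=(t-c)D+\sum_{f\in\mathcal F_k}(y_f-c)z_f=(t-c)|z|+\sum_{f\in\mathcal F_k}(y_f-t)^+z_f. \tag{8}$$

**Lemma A1. Implementing a position.** Let $t$ be a floor and let $\mu\ge0$. Suppose $y_f-d_{k,o(f)}-\mu\le t$ for all $f$, with equality at every foreign $f$ with $z_f>0$. Suppose also that $D=0$ or some domestic $g$ has $y_g\le t$. Then state $k$ has a strategy with MCS $\mu$ and gross rent $\Gamma$.

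*Proof.* Issue $z_f$ quotas for each domestic $f$, whose holders fish legally. If $D>0$, issue $D$ more for $g$, whose holders supply the effort abroad. Legal fishermen earn at least $t-c\ge0$, and no poaching option pays more than $t-c$. Those abroad earn $t-c\ge y_g-c$. This is an SGE. ∎

**Lemma A2. Capping revenues.** Let $(x,z)$ be a position with revenues $y$. Let the numbers $h_f\ge c$ satisfy $h_f\le y_f$ whenever $z_f>0$. Then there is a position $(x',z')$, with revenues $y'$, such that

$$y'\le y,\qquad y'\le h,\qquad z'_f>0\Rightarrow y'_f=h_f,\qquad |x'|\le|x|. \tag{9}$$

Any such position satisfies $D'-S'\ge D-S$.

*Proof.* Temporarily reduce each foreign quota to the amount used in $x$. Maximize

$$\sum_f\int_0^{X'_f+z'_f}R_f(E)\,dE-\sum_{f,g}c_{fg}x'_{fg}-\sum_fh_fz'_f$$

over feasible $x'$ and $z'\ge0$. A maximizer exists because each $R_f$ eventually falls below $c$. The optimality conditions give a position for the reduced quotas that has the last three properties in (9).

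Suppose $U=\{f:y'_f>y_f\}$ is nonempty. On $U$ one has $h_f>y_f$, so $z_f=0$. A foreign type active in $U$ under $x$ has $\pi'_g>\pi_g\ge0$, while its options outside $U$ now pay at most $\pi_g$. Under $x'$ it therefore uses its entire quota in $U$. Total effort in $U$ has thus not fallen, although every revenue in $U$ has risen. This is impossible, so $y'\le y$.

A type whose quota was reduced had $\pi_g=0$, and hence has $\pi'_g=0$. Restoring its idle quota preserves (i) and (ii). Finally, total effort in foreign fisheries is $|x|-S+D$. It has not fallen, and $|x|$ has not risen, so $D'-S'\ge D-S$. ∎

### *A.2. Proof of Theorem 1*

**Part (a).** Fix $w\in[c,\Lambda]$ and put $v=\min\{w+\Delta,\Lambda\}$. For viable domestic $f$, define

$$\ell_f^-=\phi_f(y_f^*)-\phi_f(\max\{y_f^*,w\}),\qquad \ell_f^+=\phi_f(y_f^*)-\phi_f(\min\{y_f^*,v\}).$$

The summand in (4) is $\ell_f^-+\ell_f^+$. It therefore suffices to remove MCS at a loss of at most $\sum_f(\ell_f^-+\ell_f^+)$.

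Take any strategy, with MCS $\mu$, and regard its SGE as a position. Let $\underline y$ be the lowest domestic revenue. By (7),

$$t_0=\max\{c,\ \tau-\mu,\ \min\{\tau,\underline y\}\}$$

is a floor, and $G$ is at most the worth at this floor. If $D>0$, then (7) also gives $t_0=\tau-\mu\ge\underline y$.

*Step 1: raise the floor.* Put $t=\max\{t_0,\min\{w,s,\tau\}\}$. Consider a domestic $f$ with $z_f>0$ and $y_f<t$. It is viable. Also $t>t_0$, so $t\le\min\{w,s\}$ and $f$ has no foreign effort.

Reduce $z_f$ to $e_f(t)$ for each such $f$. The new revenue is at most $t\le s$, so $s$ and $\tau$ are unchanged and the foreign conditions still hold. Single-peakedness and $y_f<t\le w$ give $\phi_f(y_f)-\phi_f(t)\le\ell_f^-$. The new position, again written $(x,z)$, therefore has floor $t$ and worth

$$\Gamma\ge G-\sum_f\ell_f^-.$$

If $D>0$, then $t\le\tau$. If $D>0$ or $t<\tau$, some domestic revenue is at most $t$. Lemma A1 therefore implements this position with MCS $(\tau-t)^+$. This finishes the proof when $t\ge\tau$. From now on assume $t<\tau$, so that $t\ge\min\{w,s\}$.

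*Step 2: lower the ceiling.* Put $\bar t=\max\{t,\min\{v,s\}\}$. Then

$$\bar t>t\quad\Longrightarrow\quad \bar t-t\le\Delta\ \text{ and }\ \bar t\le\Lambda. \tag{10}$$

For domestic $f$, put $\hat y_f=\min\{y_f,\bar t\}$ and $\hat z_f=e_f(\hat y_f)-X_f$. For foreign $f$, put $\hat z_f=z_f$. Let $\hat\Gamma$ be (8) evaluated at $\hat y$ and $\hat z$. Its two forms still agree, since $\hat z_f>0$ implies $\hat y_f\ge t$ for domestic $f$.

If a domestic $f$ has $y_f>\bar t$, then $f$ is viable and $\bar t\ge v$. Hence

$$(\bar t-c)\hat z_f-(y_f-c)z_f=\phi_f(\bar t)-\phi_f(y_f)+(y_f-\bar t)X_f\ge-\ell_f^+.$$

Thus $\hat\Gamma\ge\Gamma-\sum_f\ell_f^+$. If $t\ge s$, nothing has changed and $\hat\Gamma=\Gamma$.

The quantity $\hat\Gamma$ ignores how foreign fishermen react. To account for them, apply Lemma A2 to $(x,z)$ with

$$h_f=\max\{t,\hat y_f\}\ \text{ for domestic }f,\qquad h_f=t+d_{k,o(f)}\ \text{ for foreign }f.$$

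Its hypothesis holds because $t$ is a floor and $t<\tau$. The resulting position $(x',z')$ has floor $t$. Its domestic revenues are at most $\bar t\le t+d_{kk}$, and one of them is at most $t$. Lemma A1 therefore implements it with zero MCS. It remains to choose this position so that its worth $\Gamma'$ is at least $\hat\Gamma$.

Since $y'_f\le\hat y_f$ on domestic fisheries,

$$|z'|=\sum_{f\in\mathcal F_k}E'_f+D'-S'\ge\sum_{f\in\mathcal F_k}e_f(\hat y_f)+D-S=|\hat z|. \tag{11}$$

If $\bar t=t$, then (8) and (11) give $\Gamma'\ge\hat\Gamma$. Assume from now on that $\bar t>t$.

*Step 3: remove two-way poaching.* The positions that have revenues $y'$ and satisfy (9) form a compact set. Choose one that minimizes $S'$. The claim is that $D'=0$ or $S'=0$.

Suppose instead that fishermen from some state $j$ are active in a domestic $f$, while $z'_{f'}>0$ in a fishery $f'$ of some state $l\ne k$. Recall that $y'_f=s'\le\bar t$.

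If $j\notin J_k$, their rent is at most $s'-c_j-d_{jk}\le\Lambda-c_j-d_{jk}\le0$. Their rent is therefore zero, and $s'=\bar t$. Make a small mass of them idle and add that mass to $z'_f$.

If $j\in J_k$, then (3) and (10) give

$$y'_{f'}-d_{jl}=t+d_{kl}-d_{jl}\ge\bar t-d_{jk}\ge s'-d_{jk}.$$

Since $f$ is a target of $j$, equality holds throughout. So $s'=\bar t$, and $f'$ is also a target of $j$. Move a small mass of these fishermen from $f$ to $f'$, and the same mass of $z'$ from $f'$ to $f$.

In both cases $y'_f=\bar t=h_f$, so the change preserves the revenues and (9) while lowering $S'$. This proves the claim. Together with $D'-S'\ge D-S$, it gives $S'\le S$.

*Step 4: compare rents.* Suppose $y'_f<\hat y_f$ for some domestic $f$. Then $z'_f=0$ and $E'_f>0$, so $f$ hosts foreigners and $s'=y'_f<\min\{s,\bar t\}$. Every domestic $g$ with $y_g=s$ then has $y'_g<h_g$ and $y'_g<y_g$. Hence $z'_g=0$ and $X'_g=E'_g>E_g\ge X_g$. Summing over these $g$ gives $S'>S$, a contradiction.

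Therefore $y'=\hat y$ on domestic fisheries, and

$$\sum_{f\in\mathcal F_k}(y'_f-t)^+z'_f-\sum_{f\in\mathcal F_k}(\hat y_f-t)^+\hat z_f=(s'-t)^+(S-S')\ge0.$$

With (8) and (11), this gives $\Gamma'\ge\hat\Gamma$ and proves (a).

**Part (b).** Put $V=\sum_f\phi_f(y_f^*)$, summing over viable domestic fisheries. Call a Gordon-Schaefer fishery *barren* if $\alpha_f<\min_ic_i$. Nobody fishes in a barren fishery. Two environments will be used.

*Environment I, for $\Delta=d_{kk}$.* All foreign fisheries are barren and all foreign quotas are zero. With large MCS, state $k$ obtains gross rent $V$. With none, (7) places every fished revenue in $[w,w+d_{kk}]$, where $w=\max\{c,\tau\}$. Then $G\le V-W$, so the value of MCS is at least $W$.

*Environment II, for $\Delta<d_{kk}$.* Take a minimizing pair $(j,l)$ in (3). Necessarily $j\in J_k$ and $l\ne k$. Give each foreign state a barren fishery, and give $l$ an additional fishery $0$ with

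$$R_0(E)=Y+b(Q-E).$$

Here $Q,b>0$ will be chosen later. The constant $Y$ exceeds $c+d_{kl}$, $c_j+d_{jl}$, and $R_f(0)+d_{jl}$ for all domestic $f$. State $j$ issues $Q$ quotas for its barren fishery and uses no MCS. There are no other foreign quotas.

With large MCS, state $k$ obtains $V$ while the fleet of $j$ stays in fishery $0$. Now consider any strategy with $\mu=0$. If $y_0>Y$, the whole fleet of $j$ would choose fishery $0$, forcing $y_0\le Y$. Thus $y_0\le Y$. Fishery $0$ is therefore fished, so $y_0>0$ and $E_0\le Q+Y/b$. Put $t=y_0-d_{kl}$. Then

$$G\le(t-c)D+\sum_{f\in\mathcal F_k}(y_f-c)z_f,\qquad y_f\ge t\ \text{ for domestic } f\text{ with } z_f>0. \tag{12}$$

For a fisherman of $j$, the best rent in the waters of $k$ minus the rent in fishery $0$ equals

$$s-t-\delta. \tag{13}$$

Now let $(j,l)$ satisfy the hypothesis of (b), and take $Q>\sum_{f\in\mathcal F_k}e_f(c_j)$. One has $t\ge c$. This follows from (i) if $D>0$, and from $y_0\ge Y$ if $D=0$. So $j$ can earn at least $t-c\ge0$ in fishery $0$.

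If (13) were positive, all $Q$ of its fishermen would be active in domestic fisheries, which the choice of $Q$ excludes. Hence $s\le t+\delta$, with equality if $S>0$. Since $\delta=\Delta\ge0$, (12) gives

$$G\le V-W+(t-c)(D-S).$$

If $t>c$, the fleet of $j$ is fully active, so $D-S=E_0-Q\le Y/b$. In all cases $G\le V-W+Y^2/b$. Letting $b\to\infty$ proves (b). ∎

### *A.3. Proof of Theorem 2*

Each $\phi_f$ has a unique maximizer, so (5) holds exactly when $W=0$. Sufficiency, including the strict comparison of utilities, follows from Theorem 1(a).

Suppose (5) fails. It is enough to find an environment in which one strategy has gross rent $V$ while all strategies without MCS stay uniformly below $V$. If $\Delta=d_{kk}$, Environment I does this. Otherwise use Environment II with any minimizing pair, and let $\mu=0$.

Let $f_-$ and $f_+$ be domestic fisheries with sole-owner revenues $\lambda$ and $\Lambda$. Since $j\in J_k$, there is an $\eta>0$ with

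$$2\eta<\Lambda-\lambda-\Delta,\qquad \Lambda-\eta>c_j+d_{jk},\qquad \lambda+\eta<R_{f_-}(0).$$

By single-peakedness there is an $\omega>0$ with the following property. If the revenue of $f_-$ or $f_+$ is more than $\eta$ from its sole-owner value, then the domestic sum in (12) is at most $V-\omega$. Fix $Q<\omega/(4Y)$ and take $b\ge Y/Q$. In that case $G\le V-\omega+2YQ\le V-\omega/2$.

In the remaining case, $y_{f_-}\le\lambda+\eta<\Lambda-\eta\le s$. So $f_-$ is fished, but not by foreigners, and (12) gives $t\le\lambda+\eta$. Expression (13) is now positive, and so is the rent available to $j$ in domestic waters. Hence $S=Q$, and

$$\begin{aligned}G&\le V-(s-c)Q+(\lambda+\eta-c)(Q+Y/b)\\&\le V-(\Lambda-\lambda-2\eta)Q+(\lambda+\eta-c)Y/b.\end{aligned}$$

For large $b$, this is a constant below $V$. ∎

### *A.4. Proof of Theorem 3*

The following lemma needs neither (1) nor equal $\beta_k$.

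**Lemma A3. A necessary condition for using MCS.** If a best response of state $k$ has $\mu_k>0$, then $\tau_k-\mu_k\ge\lambda_k$ in its SGE.

*Proof.* Run the proof of Theorem 1(a) with $w=\lambda$, so that Step 1 loses nothing. If $t\ge\tau$ or $t\ge s$, that proof removes all MCS without loss, contradicting optimality. Hence $t<\min\{\tau,s\}$, which forces $t\ge\lambda$. Step 1 then attains at least the original gross rent with MCS $\tau-t\le\mu$. Since $C$ is strictly increasing, $\tau-\mu=t\ge\lambda$. ∎

Now suppose $\mu_k>0$ at a pure Nash equilibrium, and fix an SGE. Because the $\beta_i$ are equal, all states have the same $\tau$ and the same target set $H$. Put $\theta_i=\tau-\mu_i$ and $\mathcal C=\{j:\lambda_j\le\lambda_k\}$. Lemma A3 gives $\tau>\lambda_k$. Whether or not $j$ uses MCS, it follows that

$$\theta_j\ge\lambda_j>c_j\qquad\text{for all }j\in\mathcal C.$$

*Step 1: each $j\in\mathcal C$ can add effort to $H$.* Let $g_j$ be a viable fishery of $j$ with $y^*_{g_j}=\lambda_j$. Suppose $y_{g_j}>\theta_j$ and $g_j$ hosts no poachers. Then a few more quotas for $g_j$ would move its revenue toward $\lambda_j$ without disturbing anyone else, raising $u_j$. So one of two cases holds.

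- (A) $y_{g_j}\le\theta_j$. New fishermen of type $g_j$ find every target optimal.
- (B) $y_{g_j}>\theta_j$ and $g_j$ hosts poachers. New fishermen of type $g_j$ can replace some of these poachers, who can move to any target.

Either way, new quotas can supply small amounts of effort anywhere in $H$, and their holders earn at least $\theta_j-c_j>0$.

It follows that everyone active in $H$ earns positive rent. Otherwise state $k$ could replace some zero-rent effort with its own, leaving all revenues unchanged and raising $u_k$.

*Step 2: a deviation.* Let $U_i$ be the set of $g\in\mathcal F_i\setminus H$ such that $y_g=\theta_i$ and some fishermen of type $g$ poach. Fix $j\in\mathcal C$ and a small $\varepsilon>0$. Define a set $L$ as follows.

- If $\mu_j=0$, let $L=H\cup\bigcup_iU_i$, and add $g_j$ to $L$ if $y_{g_j}=\theta_j$.
- If $\mu_j>0$, let $L=H\cup\bigcup_{i\ne j}U_i$, and reduce $\mu_j$ by $\varepsilon$.

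State $j$ issues $\varepsilon\sum_{f\in L}1/b_f$ additional quotas for $g_j$. The claim is that revenues fall by $\varepsilon$ on $L$ and are unchanged elsewhere.

At those revenues the target set is still $H$. Every $\theta_i$ falls by $\varepsilon$, except that $\theta_j$ is unchanged if $\mu_j>0$. By (7), there are three conditions to check.

1. A poacher of type $g\in\mathcal F_i$ needs $y_g\le\theta_i$. A strict inequality survives. At equality, the definition of $L$ makes both sides fall together or both stay fixed. The same holds for new fishermen in case (A).
2. A legal fisherman needs $y_g\ge\theta_i$. The left side falls alone only if $i=j$, $\mu_j>0$, and $g\in H$, and then the inequality was strict. It is also strict for new fishermen in case (B).
3. Active fishermen need nonnegative rent, and idle ones must have no profitable option. Everyone active in $L$ had positive rent, by Step 1, the definition of $U_i$, and $\theta_j>c_j$. No $\pi_g$ has increased.

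Each $f\in L$ requires extra effort $\varepsilon/b_f$. For $f\in U_i$, supply it by returning poachers of type $f$ to their own fishery. If $g_j$ was added to $L$ separately, supply it there with new legal fishermen. Fill the remaining gaps, all in $H$, as in Step 1. This uses exactly the new quotas and gives an SGE, proving the claim.

Let $Q_j(L)$ be the original effort of $j$ in $L$. These fishermen lose at most $\varepsilon$ each, and the rest of the fleet loses nothing. Each new fisherman earns at least $\theta_j-c_j-\varepsilon$, and MCS spending does not rise. Since the deviation is not profitable, letting $\varepsilon\to0$ gives

$$(\theta_j-c_j)\sum_{f\in L}1/b_f\le Q_j(L). \tag{14}$$

*Step 3: sum over states.* Put $U=H\cup\bigcup_{i:\mu_i=0}U_i$. This set is contained in $L$, and its revenues are at least $\tau$.

Only legal fishermen are active outside $H$, so $j$ has no effort in $L\setminus U$ except possibly at $g_j$. If $g_j\in L\setminus U$, that effort is $(\alpha_{g_j}-\theta_j)/b_{g_j}$. This is at most $(\theta_j-c_j)/b_{g_j}$, because $\theta_j\ge(\alpha_{g_j}+c_j)/2$. Thus (14) also holds with $U$ in place of $L$. Summing over $\mathcal C$,

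$$\sum_{j\in\mathcal C}(\lambda_j-c_j)\sum_{f\in U}\frac1{b_f}\le\sum_{f\in U}\frac{\alpha_f-y_f}{b_f}\le(\bar\alpha-\tau)\sum_{f\in U}\frac1{b_f}.$$

Since $\tau>\lambda_k$, this proves (6).

Each $\lambda_j-c_j$ is at least half the denominator of $\kappa$. Subtracting $c_k$ from (6) therefore gives $|\mathcal C|+1<2\kappa$. If $k$ has the largest $\lambda_k$ among the states using MCS, then $\mathcal C$ contains all those states. If all $\lambda_j$ are equal, then $|\mathcal C|=N$. Both consequences follow. ∎

### *A.5. Proof of Theorem 4*

**The game.** Symbols introduced here are local to this subsection. Put $n=N-1$ and $A=2\kappa$. Choose $d>0$ so small that

$$nd<1,\qquad T_0:=\frac{A-2d}{N+1}\in(1,2).$$

Choose $t\in(1,T_0)$ and put $\gamma=2(t-1)$. All states have the same $c$, $\beta$, and $P$, with $\beta P=d$. MCS costs $C(\mu)=\varepsilon\gamma\mu$, where $\varepsilon>0$ is small. Constants in $O(\varepsilon)$ depend only on $N,A,d,t$.

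Write $\rho_f=y_f-c$. State 1 owns a rich fishery $r$ with $\rho_r=A-E_r$, and a poor fishery $p$. Every other state owns two poor fisheries. Each poor fishery has $\rho_f=2-E_f/\varepsilon$. Thus every $\lambda_i$ equals $c+1$, and $\kappa$ has the required value.

The sole-owner rent of a poor fishery is $\varepsilon\psi(\rho_f)$, where

$$\psi(\rho)=\rho(2-\rho)=\psi(t)-\gamma(\rho-t)-(\rho-t)^2. \tag{15}$$

Every SGE has $\rho_f\ge0$, so the poor fisheries carry $O(\varepsilon)$ effort and rent. By Theorem 2, states $j\ge2$ never use MCS in a best response, and only their deviations without MCS need checking.

Put $\sigma=\rho_r-d$. Call an SGE *regular* if $r$ is a target and $t<\sigma<2$. Two facts hold in a regular SGE.

- **(F1)** A poor fishery of state $i$ has $\rho_f\ge\sigma-\mu_i$. Indeed, if $\rho_f<\sigma$, then $f$ is fished but is not a target, so (7) applies to its legal fishermen. If $\mu_i=0$ and some fishermen of type $f$ poach, then $\rho_f=\sigma$.
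- **(F2)** If the total active effort of state 1 is $Z$, then $G_1\le(\sigma+d)(Z-E_p)+\varepsilon\psi(\rho_p)$. Indeed, its fishermen earn at most $\rho_p$ in $p$ and at most $\rho_r$ elsewhere, and foreigners enter $p$ only if $\rho_p=\rho_r$.

Finally, put $d_1=0$, $d_j=d$ for $j\ge2$, and $Q_i^0=T_0+d-d_i$.

**An equilibrium exists.** Put $B=1+2n\varepsilon$ and

$$\mathcal E(\sigma)=A-d-\sigma+2n\varepsilon(2-\sigma),$$

which has slope $-B$. Define $T,q,z$ by the linear equations

$$q=BT,\qquad z=B(T+d)+\varepsilon\gamma,\qquad z+nq=\mathcal E(T).$$

Then $T=T_0+O(\varepsilon)$. Let state 1 choose $F_r=z$, $F_p=\varepsilon(2-t)$, and $\mu_1=T-t>0$. Let each other state issue $q/2$ quotas per fishery and use no MCS.

By (7), the following is an SGE. State 1 fishes legally. Every other type places $\varepsilon(2-T)$ at home and the rest in $r$. Here $\sigma=T$ and $\rho_p=t$, and $u_i=(Q_i^0)^2+O(\varepsilon)$ for every $i$.

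Consider a deviation by state $i$. If it produces $\sigma\le0$, then a state $i\ge2$ earns $O(\varepsilon)$. In the same case, state 1 earns at most

$$d(A-d)+O(\varepsilon)=(Q_1^0)^2-T_0(T_0-nd)+O(\varepsilon).$$

If it produces $\sigma>0$, all but $O(\varepsilon)$ of the other states' quotas are used in $r$. The deviator's effort there is $Q_i^0+T_0-\sigma+O(\varepsilon)$, with rent at most $Q_i^0+\sigma-T_0$ per unit. Hence

$$u_i\le(Q_i^0)^2-(\sigma-T_0)^2+O(\varepsilon).$$

For small $\varepsilon$, a profitable deviation must therefore have $t<\sigma<2$. Some state $j\ge2$ must also fish in $r$, so the SGE is regular. By (F1), each nondeviating state $j\ge2$ has $\rho_f=\sigma$ in both of its fisheries.

Suppose $i=1$. Then $Z-E_p=\mathcal E(\sigma)-nq=z-B(\sigma-T)$. Combining (F2), the bound $\mu_1\ge\sigma-\rho_p$ from (F1), and (15) gives

$$u_1\le(\sigma+d)\big(z-B(\sigma-T)\big)+\varepsilon\psi(t)-\varepsilon\gamma(\sigma-t).$$

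By the choice of $z$, this concave quadratic is maximized at $\sigma=T$. There it equals the utility before the deviation.

Suppose $i\ge2$. Then $\rho_p\ge t$, because either $p$ is a target or $E_p\le F_p$. So $E_p\le\varepsilon(2-t)$, and all quotas of the nondeviating states are used. The deviator's active effort is therefore at most

$$q-B(\sigma-T)+\sum_{f\in\mathcal F_i}\big(E_f-\varepsilon(2-\sigma)\big).$$

Each unit earns $\sigma$, and legal effort in $f\in\mathcal F_i$ earns an additional $\rho_f-\sigma\ge0$. Since $\psi$ is decreasing beyond 1,

$$u_i\le B\sigma(2T-\sigma)+\varepsilon\sum_{f\in\mathcal F_i}\big(\psi(\rho_f)-\psi(\sigma)\big)\le BT^2.$$

This is again the utility before the deviation. The profile is a Nash equilibrium.

**Every pure equilibrium uses MCS.** Suppose instead that along a sequence $\varepsilon\to0$ there are pure equilibria with $\mu_1=0$, and hence with no MCS at all. Let $Q_i$ be the total quota of state $i$, and put $\Sigma=\sum_iQ_i$.

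First, $\max_f\rho_f>d$ for small $\varepsilon$. To see this, note that state $j\ge2$ can guarantee $2\varepsilon\psi(d)$ by issuing $\varepsilon(2-d)$ quotas per fishery. Each of its fisheries then has $\rho_f\ge d$, whether or not poachers enter.

Now suppose all $\rho_f\le d$ at equilibrium. Only legal fishing earns rent, and each type of state $j$ earns at most $\varepsilon\psi(d)$ in total. Both types must therefore have positive rent, so they fish entirely at home and $Q_j\le4\varepsilon$. State 1 could then obtain $A^2/4-O(\varepsilon)$, but it receives at most $d(A-d)+\varepsilon$. Since $d<A/2$, this is a contradiction.

Consequently all quotas are used, $\Sigma$ is bounded, and $\rho_r=A-\Sigma+O(\varepsilon)$. It follows that

$$u_i\le Q_i(A-\Sigma-d_i)+O(\varepsilon).$$

By issuing $Q'$ quotas instead, all for $r$ if $i=1$, state $i$ earns at least $Q'(A-\Sigma+Q_i-Q'-d_i)$. Every limit point of $(Q_i)$ is thus an equilibrium of a linear Cournot game, so it satisfies $Q_i=(A-\Sigma-d_i)^+$.

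The equation $\rho+\sum_i(\rho-d_i)^+=A$ has the unique solution $\rho=T_0+d$. Hence $Q_i\to Q_i^0$ and $\sigma\to T_0$, and the SGE is eventually regular. By (F1) and (F2),

$$u_1\le(\sigma+d)(Q_1-E_p)+\varepsilon\psi(\sigma).$$

Let state 1 switch to $F_r=Q_1-E_p$, $F_p=\varepsilon(2-t)$, and $\mu_1=\sigma-t$, with all its fishermen fishing legally. Keep the foreign legal fishermen in place. Redistribute the foreign poachers so that each poor fishery other than $p$ keeps its former total effort, and send the rest to $r$. This is possible because these poachers have mass $nT_0+o(1)$ and only $O(\varepsilon)$ is needed outside $r$, all of it in targets.

All revenues are unchanged except that $\rho_p=t$, and by (7) this is an SGE. By (15), state 1 gains at least

$$\varepsilon\big(\psi(t)-\psi(\sigma)-\gamma(\sigma-t)\big)=\varepsilon(\sigma-t)^2>0.$$

This contradiction completes the proof. ∎
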